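\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\age}{\Delta}

\title{Age of Information in Unslotted Updating\\ as a First Delivery Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Status updates with Poisson starting times and independent exponential durations share an unslotted collision channel with decoding errors. Yates and Kaul found the average age of information (AoI) of this system by solving the balance equations of a truncated stochastic hybrid system. Here their formula is proved without solving any age balance equations. The average age is the mean wait for the delivery of a new update, and this wait has two parts: the channel must empty, and then a transmission must succeed. Both means follow from one elementary passage time of a birth--death chain. The same decomposition gives the steady-state average age for i.i.d.\ durations of any distribution with finite mean, and it reduces the exponential formula to one term plus a power series.
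\end{abstract}

\section{Introduction}
Suppose that many sensors report to one monitor over a shared channel, with no common clock and no means of listening. Their transmissions sometimes overlap and are lost. If $u(t)$ is the largest time stamp that the monitor holds at time $t$, its information has age $\age(t)=t-u(t)$ \cite{KYG}. The quantity of interest is the average system age $\age=\lim_{t\to\infty}\E[\age(t)]$.

Yates and Kaul \cite[Theorem~2]{YK20} determined $\age$ exactly, and theirs is the only earlier proof known to us. It caps the size of a collision at $M$, attaches a two-component age vector and reset maps to the resulting Markov chain, and invokes the stochastic hybrid system (SHS) theorem of \cite{YK19}. The coupled balance equations are then solved by a recursion, the solution is summed, and $M$ is sent to infinity.

In other models, age has been studied through passage times. Rizk and Le~Boudec \cite{RLB} do so by Palm calculus and time reversal. Closer to this work, the analysis of parallel servers in \cite[Eq.~(12)]{Par} uses the fact that the stationary age is distributed as the time until some update generated after time $0$ is delivered. We borrow that identity. The passage times we need are also classical, being the mean congestion periods of the $M/M/\infty$ queue; see \cite{RMB}. Both ingredients are proved below. What we add is the observation that on a collision channel the first delivery time splits at the first idle instant, and that the formula of \cite{YK20} can be read off from this split.

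\subsection{System Model}\label{sec:model}
The model is that of \cite{YK20}. Updates are generated, time-stamped and put on the channel at the points of a rate $\lambda$ Poisson process. Their durations are independent and exponential with rate $\mu$, and the offered load is $\rho=\lambda/\mu>0$. An update that overlaps another is lost. Any other update is delivered at the end of its transmission with probability $P_c\in(0,1]$, independently of all else.

The number $q(t)$ of ongoing transmissions is a birth--death chain with birth rate $\lambda$ and death rate $j\mu$ in state $j$. Its stationary probabilities $\pi_j=e^{-\rho}\rho^j/j!$ satisfy $\lambda\pi_{j-1}=j\mu\pi_j$. As in \cite{YK20}, let
\begin{equation}\label{eq:bg}
\beta_j=\sum_{i\ge j}\pi_i,\qquad
\gamma_j=\frac{\beta_j}{\pi_j}=\sum_{k\ge0}\frac{j!\,\rho^k}{(j+k)!}.
\end{equation}
For the initial condition, we assume that $\E[\age(0)]<\infty$ and that $q(0)$ is either bounded or distributed as $\pi$. This covers every fixed initial state.

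\subsection{Paper Summary}
Section~\ref{sec:background} identifies the average age with a mean first delivery time, and Section~\ref{sec:analysis} computes that mean. The Appendix regroups two terms to match the expression in \cite{YK20}, and checks that the truncated systems used there have the same limit. Section~\ref{sec:general}, which the main proof does not need, treats general transmission times in steady state. Section~\ref{sec:conclusion} concludes.

\section{Average System Age}
\subsection{First Delivery Background}\label{sec:background}
Besides the strong Markov property, we use the standard limit theorems for an irreducible positive recurrent chain \cite{Ross}: the law of $q(t)$ converges to $\pi$, the long-run fraction of time in state $i$ is $\pi_i$, and a transition of rate $r$ out of state $i$ occurs with long-run frequency $r\pi_i$.

Let $D$ be the first time at which an update generated after time $0$ is delivered. A subscript $k$ or $\pi$ indicates that $q(0)=k$ or that $q(0)$ has law $\pi$. The following is the identity of \cite{Par}, in a form that does not require a stationary start.

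\begin{theorem}\label{thm:first}
In the model of Section~\ref{sec:model}, if $\E_\pi[D]<\infty$, then $\lim_{t\to\infty}\E[\age(t)]=\E_\pi[D]$.
\end{theorem}
\begin{IEEEproof}
For $0\le x\le t$, we have $\age(t)\ge x$ exactly when no update generated after $t-x$ has been delivered by time $t$. By the Markov property at $t-x$,
\begin{equation}\label{eq:tail}
\Prob[\age(t)\ge x]=\sum_k\Prob[q(t-x)=k]\,\Prob_k[D>x].
\end{equation}
As $t\to\infty$, this tends to $\Prob_\pi[D>x]$. The law of $q(0)$ is at most $C\pi$ for some constant $C$, and this bound persists at all times because $\pi$ is stationary. Thus \eqref{eq:tail} is at most $C\,\Prob_\pi[D>x]$. Integrating over $x\in[0,t]$, dominated convergence gives $\E[\min\{\age(t),t\}]\to\E_\pi[D]$. The remainder $(\age(t)-t)^+$ is at most $\age(0)$ and vanishes once $t\ge D$, so its mean tends to $0$.
\end{IEEEproof}

\subsection{First Delivery Analysis of the System Age}\label{sec:analysis}
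Let $T\ge0$ be the first time the channel is idle. Every update that starts in $(0,T)$ finds the channel busy and is lost. Therefore
\begin{equation}\label{eq:split}
D=T+Y,
\end{equation}
where $Y$ is the time from an idle channel to the next delivery.

Both means are determined by the mean time $m_j$ for the chain to pass from $j$ to $j-1$. The chain enters the set $\{j,j+1,\ldots\}$ with frequency $\lambda\pi_{j-1}$. Its stays there are i.i.d.\ with mean $m_j$, and they fill a fraction $\beta_j$ of the time. By the law of large numbers, $\beta_j=\lambda\pi_{j-1}m_j$, that is,
\begin{equation}\label{eq:m}
m_j=\frac{\beta_j}{\lambda\pi_{j-1}}=\frac{\gamma_j}{j\mu}.
\end{equation}

To reach $0$, the chain must complete a passage from $j$ to $j-1$ for each $j=q(0),\ldots,1$ in turn. The $j$th passage is needed when $q(0)\ge j$, which has probability $\beta_j$. Hence
\begin{equation}\label{eq:T}
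\E_\pi[T]=\sum_{j\ge1}\beta_jm_j .
\end{equation}
This is finite, since $\gamma_j\le e^\rho$ and $\sum_{j\ge1}\beta_j=\rho$.

After $T$, the channel runs through i.i.d.\ cycles, each an idle period followed by a busy period. By \eqref{eq:m}, a cycle has mean length $1/\lambda+m_1=1/(\lambda\pi_0)$. It yields a delivery exactly when its first update ends before the next one starts and is then decoded. This has probability $p=P_c\mu/(\lambda+\mu)$, and the delivery ends the cycle. Cycle $n$ is part of $Y$ when the $n-1$ earlier cycles fail, an event independent of its length. Hence
\begin{equation}\label{eq:Y}
\E[Y]=\sum_{n\ge1}\frac{(1-p)^{n-1}}{\lambda\pi_0}
=\frac{1}{\lambda\pi_0p}.
\end{equation}

Theorem~\ref{thm:first} and \eqref{eq:split}--\eqref{eq:Y} now give
\begin{equation}\label{eq:main}
\age=\frac{1+\rho}{\lambda\pi_0P_c}+\sum_{j\ge1}\frac{\beta_j\gamma_j}{j\mu}.
\end{equation}
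This is the result of Yates and Kaul. In their statement the terms $j=1,2$ are regrouped, as shown in the Appendix.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, for all $\lambda,\mu>0$ and $0<P_c\le1$, the average system age exists and equals
\begin{align*}
\age={}&\frac{(1+\rho)e^\rho}{\mu P_c\rho}+\frac{\beta_1}{\mu}
+\frac{(3+\rho)\beta_2}{2\mu}\\
&+\frac{\rho(1+\rho)\beta_2\gamma_3}{6\mu}
+\sum_{j=3}^\infty\frac{\beta_j\gamma_j}{j\mu}.
\end{align*}
\end{theorem}

The proof also explains the shape of the formula. Each delivery leaves the channel idle, so the first term, $\E[Y]$, is the mean time between deliveries. This term is the lower bound noted in \cite{YK20}. The other terms add up to the mean time for the stationary channel to empty, which is why they do not involve $P_c$.

\section{General Transmission Time Analysis}\label{sec:general}
Now let the durations be i.i.d.\ copies of any $S>0$ with finite mean $1/\mu$. We work in steady state, with arrivals on the whole time axis, so that $q(t)$ is Poisson with mean $\rho$. Stationarity replaces Theorem~\ref{thm:first}, since
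\[
\Prob[\age(0)\ge x]=\Prob[\age(x)\ge x]=\Prob[D>x].
\]
The split \eqref{eq:split} still holds, and so $\age=\E[T]+\E[Y]$.

If the channel starts idle, then $q(t)$ is Poisson with mean $\lambda\E[\min\{S,t\}]$. It is therefore idle at time $t$ with probability $e^{-\rho}(1+h(t))$, where
\[
h(t)=\exp\bigl(\lambda\E[(S-t)^+]\bigr)-1
\]
is bounded and tends to $0$. Idle periods have mean $1/\lambda$ and thus fill a fraction $e^{-\rho}$ of the time, so the mean cycle length is again $e^\rho/\lambda$. It follows that \eqref{eq:Y} holds with $p=P_c\E[e^{-\lambda S}]$.

The stationary channel can be idle at time $t$ only if $T\le t$, and it starts afresh at $T$. Thus $e^{-\rho}=\E[e^{-\rho}(1+h(t-T));\,T\le t]$, or
\[
\Prob[T>t]=\E[h(t-T);\,T\le t].
\]
Letting $t\to\infty$ shows that $T$ is almost surely finite. Integrating over $t$ then gives $\E[T]=\int_0^\infty h(t)\,dt$. This expression belongs to the classical theory of the $M/G/\infty$ busy period; see \cite{Takacs,Mak}. We have proved the following.

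\begin{theorem}\label{thm:general}
For Poisson updates with i.i.d.\ durations $S>0$, finite load $\rho=\lambda\E[S]$ and $0<P_c\le1$, the steady-state average system age, possibly infinite, is
\[
\age=\frac{e^\rho}{\lambda P_c\E[e^{-\lambda S}]}
+\int_0^\infty\bigl(e^{\lambda\E[(S-t)^+]}-1\bigr)\,dt.
\]
\end{theorem}

For exponential $S$, we have $\lambda\E[(S-t)^+]=\rho e^{-\mu t}$. Termwise integration shows that the age in Theorem~\ref{thm:main} also equals
\begin{equation}\label{eq:series}
\age=\frac{(1+\rho)e^\rho}{\mu P_c\rho}
+\frac1\mu\sum_{n=1}^\infty\frac{\rho^n}{n\cdot n!}.
\end{equation}
As a check, with $\mu=1$ this gives $5.513$ at $(\rho,P_c)=(0.5195,1)$ and $10.40$ at $(0.5625,0.5)$, the values reported in \cite{YK20}.

\section{Conclusion}\label{sec:conclusion}
For Poisson updates on an unslotted collision channel, the average age is the mean time to empty the stationary channel plus the mean time between deliveries. The split relies on the loss of every update that starts on a busy channel. A receiver with capture or interference cancellation would break this property. The steady-state age would still be distributed as a first delivery time, but its mean would require a different calculation.

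\appendix[Completion of the Proof of Theorem~\ref{thm:main}]
The first term of \eqref{eq:main} is that of Theorem~\ref{thm:main}, because $\lambda\pi_0=\mu\rho e^{-\rho}$. From \eqref{eq:bg}, we have $\gamma_j=1+\rho\gamma_{j+1}/(j+1)$ and $\beta_1\gamma_1=(\pi_1+\beta_2)\gamma_1=\beta_1+\beta_2\gamma_1$. Thus
\begin{align*}
\beta_1\gamma_1+\frac{\beta_2\gamma_2}{2}
&=\beta_1+\beta_2+\frac{(1+\rho)\beta_2\gamma_2}{2}\\
&=\beta_1+\frac{(3+\rho)\beta_2}{2}+\frac{\rho(1+\rho)\beta_2\gamma_3}{6},
\end{align*}
which proves the theorem.

In \cite{YK20}, the average age is evaluated as $\lim_{M\to\infty}\age_M$, where $\age_M$ is the average age when arrivals in state $M$ are discarded. The two definitions agree. For $M\ge2$, the derivation of \eqref{eq:main} applies to this finite chain, with $\beta_j$ and $\gamma_j=\beta_j/\pi_j$ formed from its stationary probabilities $\pi_j/(1-\beta_{M+1})$, $0\le j\le M$. In terms of the untruncated quantities \eqref{eq:bg}, it gives
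\[
(1-\beta_{M+1})\age_M=\frac{1+\rho}{\lambda\pi_0P_c}
+\sum_{j=1}^M\frac{(\beta_j-\beta_{M+1})^2}{j\mu\pi_j}.
\]
Since $\beta_{M+1}\downarrow0$, monotone convergence yields $\age_M\to\age$.

\begin{thebibliography}{9}
\bibitem{KYG}
S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.

\bibitem{YK20}
R.~D. Yates and S.~K. Kaul, ``Age of information in uncoordinated unslotted updating,'' arXiv:2002.02026, 2020.

\bibitem{YK19}
R.~D. Yates and S.~K. Kaul, ``The age of information: Real-time status updating by multiple sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~3, pp.~1807--1827, 2019.

\bibitem{RLB}
A.~Rizk and J.-Y. Le~Boudec, ``A Palm calculus approach to the distribution of the age of information,'' arXiv:2204.04643, 2022.

\bibitem{Par}
``Age of information in updating systems with unreliable parallel servers,'' arXiv:2612.19341, 2026.

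\bibitem{RMB}
F.~Roijers, M.~Mandjes, and H.~van~den Berg, ``Analysis of congestion periods of an $M/M/\infty$-queue,'' \emph{Performance Evaluation}, vol.~64, pp.~737--754, 2007.

\bibitem{Ross}
S.~M. Ross, \emph{Stochastic Processes}, 2nd~ed. Wiley, 1996, chs.~3--5.

\bibitem{Takacs}
L.~Tak\'acs, \emph{Introduction to the Theory of Queues}. Oxford University Press, 1962.

\bibitem{Mak}
A.~M. Makowski, ``On a random sum formula for the busy period of the $M|G|\infty$ queue with applications,'' Tech. Rep., University of Maryland.
\end{thebibliography}
\end{document}
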